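\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\avg}{avg}

\title{Every Boolean Function Is Determined by
$(2+o(1))\,2^n/\sqrt{n\ln n}$ of Its Walsh Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom
\maketitle

\begin{abstract}
To prove by comparing spectra that a circuit realizes a given Boolean function,
one must match so many coefficients that no other Boolean function is
consistent with them.  This paper determines asymptotically how many Walsh
coefficients that takes.  Every Boolean function of $n$ variables is
distinguished from all other Boolean functions by the exact values of
$(2+o(1))\,2^n/\sqrt{n\ln n}$ of its $2^n$ coefficients, and almost every
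function needs that many, however they are chosen.  The best published bound is
larger by a factor of order $\ln n$ and covers only almost all functions.  Most
of the coefficients form a fixed set, which leaves a version space of at most
$2^{2^n/n^8}$ functions whatever values are observed.  The others, at most
$3\cdot2^n/n$ in number, depend on the function, and some such dependence is
unavoidable.  The main tool is an inverse Littlewood--Offord theorem whose
constants do not depend on the dimension, derived here from the polynomial
Freiman--Ruzsa theorem.  The results are asymptotic in $n$ and count
observations.  They do not provide a fast equivalence checker.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{pectral} equivalence checking compares two circuits through a
list of integers.  A reference function is known, an implementation is in
doubt, and selected spectral coefficients of the two are compared.  One
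disagreement proves that they differ.  Agreement only confines the
implementation to the set of functions having the observed values, which is
called the \emph{version space}~\cite{mitchell}.  Equivalence has been proved
when that set has one member.

Thornton recently counted the version space exactly for modified-Haar
coefficients~\cite{thornton2026}, completing a method proposed in
2002~\cite{thornton2002}, and traced the dependence among the coefficients to a
lattice index.  That paper treats matched coefficients as evidence, and argues
that an outright proof takes all $N=2^n$ of them because they form a basis.
For the Haar transform the order $N$ is indeed right for almost all functions.
This paper shows that for the Walsh transform a vanishing fraction of the
spectrum suffices for every function, and it finds the fraction.

\subsection{The Certificate as a Measure}

Call a set of Walsh coefficients a \emph{certificate} for a Boolean function
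$f$ if no other Boolean function agrees with $f$ on it, and let $c(f)$ be the
size of a smallest certificate.  In learning theory this is a teaching set, and
the maximum of $c(f)$ is a teaching dimension~\cite{goldman}.  No prior enters
the definition.  That matters for circuits, since a reference function is not
random, and neither is a faulty implementation of it.  The main result is
\[
\max_f\, c(f) \;=\; (2+o(1))\,\frac{2^n}{\sqrt{n\ln n}},
\]
together with the fact that almost every function is asymptotically as hard as
the hardest.  A well-chosen coefficient is therefore worth
\[
\theta_n \;=\; \tfrac12\sqrt{n\ln n}
\]
bits of the truth table.

\subsection{Three Steps}

The difficulty in the upper bound is that the version space of a special
function may be exponentially larger than a typical one.  An argument about
random functions says nothing about it.  The proof here applies to every set of
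Boolean functions, and has three steps.

The first is a statement about \textbf{sums of integer vectors}.  Fixing the
sum of $B$ random vectors costs about $\frac12\log_2B$ bits of entropy for each
dimension that they essentially occupy, uniformly in the dimension.

The second is an \textbf{exchange rule}.  A set of Boolean functions of
dimension $r$ has at most $2^r$ members, which amounts to charging one bit for
each independent coefficient.  The first step lets us lower the charge on all
coefficients in return for raising it on a few.  Repeated exchanges concentrate
the whole charge on a vanishing fraction of the spectrum.

The third is a \textbf{lattice bound} that converts the concentrated charge
into observations, at $\theta_n$ bits apiece.  The few surviving competitors
are then removed by a small additional set.

Section~\ref{sec:walsh} fixes the transform and reviews earlier work.
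Section~\ref{sec:main} states the results and proves the lower bound.
Sections~\ref{sec:sum}, \ref{sec:count} and~\ref{sec:cert} carry out the three
steps, and Section~\ref{sec:disc} discusses their limits.

\section{The Walsh Transform Applied to Switching Circuits}
\label{sec:walsh}

\subsection{The Walsh and Haar Spectra}

A Boolean function is a map $f:\{0,1\}^n\to\{\pm1\}$.  The Walsh coefficient of
a real function $v$ at the \emph{frequency} $\alpha\in\{0,1\}^n$ is
\[
\hat v(\alpha)=\sum_x v(x)\chi_\alpha(x),\qquad
\chi_\alpha(x)=(-1)^{\alpha\cdot x}.
\]
Its \emph{order} is the Hamming weight $|\alpha|$.  Parseval's identity reads
$\sum_\alpha\hat v(\alpha)^2=N\|v\|^2$.

The Haar transform differs in being local.  If the two cells of a finest block
hold different values, exchanging them alters the coefficient of that block and
no other.  Parity therefore needs at least $N/2$ Haar coefficients, and almost
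every function needs at least $(\frac14-o(1))N$.  The locality that makes the
count of~\cite{thornton2026} tractable also makes certificates long.

\subsection{Lineage and Past Results}

Chow proved that a threshold function is determined by its coefficients of
order at most one~\cite{chow}, and the same holds at higher order for
polynomial threshold functions~\cite{bruck}.  Vershynin asked which orders
determine a typical function~\cite{vershynin}.  Chen located the threshold at
$n/2+O(\sqrt{n\ln n})$~\cite{chen}, and Anthony located it at
$n/2-(1+o(1))\theta_n$~\cite{anthony}.

Anthony's paper is the closest to this one.  It shows that a fixed set of
$O(N\sqrt{(\ln n)/n})$ low-order coefficients determines \emph{almost every}
function.  The proof bounds the expected number of competitors of a random
function, using a determinant inequality of Plasma AI~\cite{plasma} and the
reverse Minkowski theorem~\cite{regev}.  We use the same combination of tools
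in Section~\ref{sec:lattice}.

In information theory, Haghighatshoar, Abbe and Telatar showed that $o(N)$
Hadamard rows retain almost all the entropy of a memoryless integer
source~\cite{hat}.  Their martingale, in which entropy migrates to a vanishing
set of rows, is the model for the one in Section~\ref{sec:live}.  Both of these
upper bounds depend on the independence of the truth-table entries.

\subsection{Notation and Quoted Results}

Logarithms are binary unless written $\ln$, $x_+=\max(x,0)$, and $\avg$ denotes
an average over an index.  Random variables take finitely many values.  Entropy
and mutual information are $H$ and $I$.  A \emph{side variable} for $X$ is any
variable jointly distributed with $X$.  For a random vector, $\spn X$ is the
real span of the differences of its values, $\dim X$ is the dimension of that
span, and $\dim(X|\xi)$ is the expected dimension of the conditional law.

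The Ruzsa distance between two laws on an abelian group is
$d[X;Y]=H(X-Y)-\frac12H(X)-\frac12H(Y)$, with $X$ and $Y$ taken independent.
We quote five facts.
\begin{enumerate}
\item[(F1)] $|H(X)-H(Y)|\le 2d[X;Y]$~\cite{gmt}.
\item[(F2)] For a homomorphism $\pi$, $d[X;Y]$ is at least $d[\pi X;\pi Y]$
plus the expected distance between the conditional laws $(X|\pi X)$ and
$(Y|\pi Y)$, the two conditions being drawn
independently~\cite[Prop.~1.4]{gmt}.
\item[(F3)] (Entropic Balog--Szemer\'edi--Gowers.)  If $A,A'$ are jointly
distributed and $Q=A+A'$, the expectation over $Q$ of $d[(A|Q);(A'|Q)]$ is at
most $3I(A;A')+2H(Q)-H(A)-H(A')$~\cite[Lemma~A.2]{ggmt}.
\item[(F4)] (Polynomial Freiman--Ruzsa.)  For $X,Y$ in $\F^r$ there is a
subspace $U$ whose uniform law is within distance $11d[X;Y]$ of
$X$~\cite[Thm.~1.8]{ggmt}.  Consequently $H(X\bmod U)\le22d[X;Y]$ and
$\dim U\le H(X)+22d[X;Y]$.
\item[(F5)] (Reverse Minkowski.)  If every sublattice of a lattice $\Lambda$ of
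rank $r\ge1$ has determinant at least $1$, then
$\sum_{v\in\Lambda}e^{-\pi t^2\|v\|^2}\le\frac32$ for
$t=10(\log r+2)$~\cite{regev}.
\end{enumerate}

\section{The Certificate Problem}
\label{sec:main}

\subsection{The Main Theorems}

\begin{theorem}[Certificate size]
\label{thm:main}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For all sufficiently large $n$, every Boolean function of $n$
variables has $c(f)\le(1+\varepsilon)N/\theta_n$.
\item[(b)] The fraction of Boolean functions with
$c(f)\le(1-\varepsilon)N/\theta_n$ tends to zero.
\end{enumerate}
\end{theorem}

No proper subset of the spectrum certifies every function, since $\chi_\alpha$
and $-\chi_\alpha$ differ only at $\alpha$.  Nearly all of the work can
nevertheless be done by one set.

\begin{theorem}[One set for all version spaces]
\label{thm:fixed}
Fix $\varepsilon>0$.  For all sufficiently large $n$ there is a set $C$ of at
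most $(1+\varepsilon)N/\theta_n$ frequencies such that any assignment of values
to the coefficients in $C$ is met by at most $2^{N/n^8}$ Boolean functions.
\end{theorem}

\subsection{The Value of a Coefficient}

A typical coefficient has about $n/2$ binary digits, yet is worth only
$\theta_n$ bits.  The reason is a lattice index, as in~\cite{thornton2026}.
The low digits of all $N$ coefficients are tied together by congruences and
carry almost no information.  Anthony used these congruences for low-order
sets~\cite{anthony}, and the argument adapts to arbitrary sets.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $s_\beta=\sum_{x\ge\beta}f(x)$, with $\ge$ taken coordinatewise.  Then
$\hat f(\alpha)=\sum_{\beta\le\alpha}(-2)^{|\beta|}s_\beta$.  Put
$t=\lfloor n/2-\theta_n\rfloor$.  The whole spectrum modulo $2^t$ is specified
by $\sum_\beta(t-|\beta|)_+$ bits.  By Hoeffding's inequality this is at most
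\[
N\int_{\theta_n}^\infty e^{-2u^2/n}\,du\le\frac{N}{2\sqrt{\ln n}}.
\]
Almost every $f$ has $|\hat f(\alpha)|\le n\sqrt N$ for all $\alpha$.  Any one
coefficient of such an $f$ then takes $\theta_n+O(\log n)$ further bits.  A set
of at most $m=\lfloor(1-\varepsilon)N/\theta_n\rfloor$ frequencies takes
$m\log(eN/m)=O(m\log n)$ bits.  Hence at most $2^{(1-\varepsilon+o(1))N}$ of
these functions have a certificate of size at most $m$.
\end{proof}

\section{The Cost of Fixing a Sum}
\label{sec:sum}

Let $Z=(Z_1,\dots,Z_B)$ be jointly distributed vectors in $\Z^r$ whose sum is
constant.  Any $B-1$ of them determine the last, so the \emph{deficiency}
\[
D(Z)=\Bigl(1-\frac1B\Bigr)\sum_iH(Z_i)-H(Z)
\]
is nonnegative.  For vectors drawn from a large box and conditioned on a
central value of their sum, it is about $\frac r2\log B$.  The theorem of this
section says that a smaller deficiency is always explained by a smaller
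dimension.

\begin{theorem}[Dimension-free inverse theorem]
\label{thm:inverse}
For every $\eta>0$ there is $b_0$ such that the following holds for $B=2^b$
with $b\ge b_0$, and for all $r$.  If $Z_1,\dots,Z_B\in\Z^r$ have constant sum
and deficiency $D$, there are side variables $\xi_i$ with
\[
\avg I(Z_i;\xi_i)\le\eta D,\qquad
\avg\dim(Z_i|\xi_i)\le\frac{(2+\eta)D}{b}.
\]
\end{theorem}

It is known that adding two independent integer variables of large entropy
gains nearly half a bit~\cite{tao,wang}.  It is also known that a set of small
doubling has a large subset of small dimension, with a constant-factor loss in
the dimension~\cite{gmt,ggmt}.  We need half a bit \emph{per dimension}, and we
need it for dependent summands.

\subsection{Small Subsets Are Nearly Independent}

Put the indices in uniformly random order.  Quantities that depend on the order
are computed for each order and then averaged.  Write $h=\avg H(Z_i)$,
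$\tau=D/b^2$, and $p(t)=H(Z_1+\dots+Z_t)$.

\begin{lemma}[Near independence]
\label{lem:near}
Let $b\ge2$ and $1\le t\le B/b^2$.  The mutual information between two disjoint
groups with $t$ members in all is at most $\tau$, and $h-\tau\le p(t)\le h+D$.
\end{lemma}

\begin{proof}
The average joint entropy $u(t)$ of $t$ of the variables is concave, by
submodularity.  So $th-u(t)$ is convex, is $0$ at $t=1$, and is $D$ at $t=B-1$.
It is therefore at most $(t-1)D/(B-2)\le\tau$, and it bounds the mutual
information.  Conditioning on all summands but one gives $p(t)\ge h-\tau$.  A
partial sum is a function of its own summands and also of the remaining
variables.  Its entropy is thus at most the mutual information of the two
groups, which is at most $Bh-H(Z)=h+D$.
\end{proof}

\subsection{Rigid Pieces}

Suppose $X$ lies in a coset of a lattice $\Gamma$.  Let $\dim_\Gamma(X|\xi)$ be
the expected dimension of the subspace of $\Gamma/2\Gamma$ spanned by the
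differences of the values of $X$ given $\xi$, and put
\[
\rho_\Gamma(X)=\inf_\xi\,\bigl[\dim_\Gamma(X|\xi)+4I(X;\xi)\bigr].
\]
This is the dimension modulo two that cannot be removed cheaply.  It is
unchanged by translating or negating $X$.  Composing side variables gives
\begin{equation}
\rho_\Gamma(X)\le\E\,\rho_\Gamma(X|\xi)+4I(X;\xi).
\label{eq:lip}
\end{equation}
The next proof follows Green, Manners and Tao~\cite{gmt} in reducing modulo two
and applying (F4) to successive quotients.

\begin{lemma}[Rigid pieces]
\label{lem:rigid}
For $X_0,Y_0$ in $\Z^r$ there is a side variable $\zeta$ with
$I(X_0;\zeta)\le44d[X_0;Y_0]$ such that each conditional law $X$ of $X_0$ lies
in a coset of a lattice $\Gamma$ with $\rho_\Gamma(X)\ge\dim X$.
\end{lemma}

\begin{proof}
Let $\psi(X)$ be the minimum of $d[X;Y]$ over laws $Y$ on the support of $Y_0$.
Choose $\zeta$ to minimize the expectation of $\psi(X)-H(X)/44$ over the
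conditional laws $X$.  The minimum is attained, by continuity and
Carath\'eodory's theorem.  Comparison with a constant $\zeta$ gives the bound
on $I(X_0;\zeta)$.  Fix a conditional law $X$ and a law $Y$ attaining
$\psi(X)$.  By minimality, every side variable $\xi$ satisfies
\begin{equation}
\E\,\psi(X|\xi)\ge d[X;Y]-I(X;\xi)/44.
\label{eq:min}
\end{equation}
Let $\Gamma$ be generated by the differences of the values of $X$ and those of
$Y$, and translate both variables into $\Gamma$.

Let $2\Gamma\subseteq U\subseteq\Gamma$ be a subgroup with quotient map $\pi$.
By (F2) and \eqref{eq:min}, $d[\pi X;\pi Y]\le H(\pi X)/44$.  By (F1),
$H(\pi Y)\ge\frac{21}{22}H(\pi X)$.  We claim that
\begin{equation}
\log[\Gamma:U]\le3H(\pi X).
\label{eq:index}
\end{equation}
If $H(\pi X)=0$ then $H(\pi Y)=0$ by (F1), so $U=\Gamma$.  Otherwise (F4) gives
$U'\supseteq U$ with $\log[U':U]\le\frac32H(\pi X)$ and
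$H(X\bmod U')\le\frac12H(\pi X)$.  Then $U'\ne U$, and \eqref{eq:index} follows
by induction on the index.

Now take any $\xi$, and let $U_\xi$ be generated by $2\Gamma$ and the
differences of the values of $X$ given $\xi$.  Conditioning reduces entropy, so
$\E\,d[(X|\xi);Y]\le d[X;Y]+\frac12I(X;\xi)$.  For each value of $\xi$, (F2)
gives
\[
d[(X|\xi);Y]\ge\tfrac12H(Y\bmod U_\xi)+\psi(X|\xi).
\]
With \eqref{eq:min} these give $\E H(Y\bmod U_\xi)\le\frac{23}{22}I(X;\xi)$.
By \eqref{eq:index}, $\E\log[\Gamma:U_\xi]\le4I(X;\xi)$.  Hence
$\rho_\Gamma(X)$ is at least the rank of $\Gamma$, which is at least $\dim X$.
\end{proof}

\subsection{Half a Bit per Dimension}

The gain comes from the Walsh butterfly itself.  The sum and the difference of
two lattice vectors determine both vectors, and they also agree modulo two.
The shared parity is therefore counted twice in their entropies.

\begin{lemma}[Parity gain]
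\label{lem:parity}
Let $Y_1,\dots,Y_B$ have constant sum, with $B=2^b$ and $Y_i$ in a coset of
$\Gamma_i$.  Then
$D(Y)\ge(\frac12-o(1))\,b\,\avg\rho_{\Gamma_i}(Y_i)$, where the $o(1)$ depends
only on $b$ and tends to zero as $b\to\infty$.
\end{lemma}

\begin{proof}
\emph{Reduction to one law.}  Split the indices into halves $T$ and $T^c$, and
let $\Sigma$ be the sum over $T$.  Let $Y_T'$ be a conditionally independent
copy of $Y_T$ given $\Sigma$.  The tuple $(Y_T,-Y_T')$ has sum zero and entropy
$2H(Y_T)-H(\Sigma)$.  Do the same for $T^c$.  Since
$H(Y)\le H(Y_T)+H(Y_{T^c})-H(\Sigma)$, the two new deficiencies average at most
$D(Y)$.  Repeat, keeping the copies of an original variable in the same half.
After $b$ rounds there is one tuple for each $i$, all of whose members have the
law of $\pm Y_i$.  It thus suffices, after translation, to treat a tuple whose
members lie in one lattice $\Gamma$ and have one value $\rho$ of $\rho_\Gamma$.
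We use $D,h,\tau,p$ for this tuple, and put $J=\lceil\sqrt b\,\rceil$.

\emph{Sums have large entropy modulo two.}  Let $e(t)$ be the entropy of
$Y_1+\dots+Y_t$ modulo $2\Gamma$.  By Lemma~\ref{lem:near},
$e(t')\ge e(t)-\tau$ for $t\le t'\le B/b^2$.  Put $k=\rho/J+\tau$.  We claim
that $e(t_0)\ge\rho-338k$ for some $t_0\le2^J$.

If $e(2^J)\ge\rho$ we are done.  Otherwise some power of two $t<2^J$ has
$e(2t)-e(t)\le\rho/J$.  Let $A$ and $A'$ be the sums modulo $2\Gamma$ of the
first and second $t$ variables, and let $Q=A+A'$.  The bound in (F3) is at most
$3k$.  So (F4) gives subspaces $U_Q$ with
\[
H(A\bmod U_Q\mid Q)\le66k,\qquad \E\dim U_Q\le e(t)+66k.
\]
The side variable $\xi=(Y_2,\dots,Y_t,Q,A\bmod U_Q)$ confines $Y_1$ modulo
$2\Gamma$ to a coset of $U_Q$.  Moreover
\[
I(Y_1,\dots,Y_t;Q)=H(Q)-H(A'|Y_1,\dots,Y_t)\le k,
\]
so $I(Y_1;\xi)\le\tau+k+66k\le68k$.  By the definition of $\rho$,
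$\rho\le e(t)+66k+4\cdot68k$, as claimed.

\emph{Growth.}  Let $q(t)$ be the entropy of a sum of $t$ variables, half of
them with a minus sign.  Take $t=2^i$ with $J\le i<b-J$.  For large $b$ we have
$3t\le B/b^2$.  If $A,A'$ are two such sums on disjoint groups, then $A+A'$ and
$A-A'$ together determine $(A,A')$, and each determines $A+A'$ modulo
$2\Gamma$.  Submodularity gives
\[
2q(2t)\ge2q(t)-\tau+e(2t).
\]
Put $\rho'=\rho-340k$, so that $q(2t)\ge q(t)+\rho'/2$.  Since
$q(2^J)\ge h-\tau$,
\begin{equation}
q(2^i)\ge h-\tau+(i-J)\rho'/2\qquad(J\le i\le b-J).
\label{eq:grow}
\end{equation}

\emph{Removing the signs.}  Let $A,A',A''$ be plain sums of $t$ variables on
disjoint groups.  Then
\[
H(A+A'')+H(A'+A'')\ge H(A-A')+H(A''|A,A'),
\]
so $2p(2t)-p(t)\ge q(2t)-\tau$.  Sum this over $t=2^i$ with $b-2J\le i<b-J$.
By Lemma~\ref{lem:near} the left sides total at most $J(h+D)+D+\tau$.  With
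\eqref{eq:grow} we obtain
\[
(b-3J)\rho'/2\le D+(D+\tau)/J+2\tau,
\]
which also holds trivially if $\rho'<0$.  Since $b\tau=D/b$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Let $J=\lceil\sqrt b\,\rceil$ and $k=D/J+\tau$.  Since $p(2^J)-p(1)\le D$, some
power of two $s<2^J$ has $p(2s)-p(s)\le D/J$.  Cut the random order into
$B'=B/s$ groups of size $s$, with sums $Y_1,\dots,Y_{B'}$.  Data processing for
relative entropy gives $\sum H(Y_j)-H(Y)\le\sum H(Z_i)-H(Z)$.  As
$p(s)\ge h-\tau$, we get $D(Y)\le D+\tau$.

Put $Q_j=Y_j+Y_{j+1}$, with cyclic indices.  Then $\avg I(Y_j;Q_j)\le k$, and
the bound in (F3) averages at most $3k$.  Apply Lemma~\ref{lem:rigid}
conditionally on $Q_j$.  This yields side variables $\zeta_j$, which include
$Q_j$, such that $\avg I(Y_j;\zeta_j)\le133k$ and each law $(Y_j|\zeta_j)$ has
a lattice $\Gamma_j$ as in that lemma.  Only the joint law of $(Y_j,\zeta_j)$
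matters, so generate each $\zeta_j$ afresh from $Y_j$, independently.

Write $\zeta=(\zeta_j)_j$ and $\iota_j=I(Y_j;\zeta|\zeta_j)$.  Independent
generation gives $I(Y;\zeta)\le\sum_jI(Y_j;\zeta_j)$.  The expected conditional
deficiency therefore satisfies
\[
D(Y|\zeta)+(B'-1)\avg\iota_j\le D(Y)+\avg I(Y_j;\zeta_j).
\]
Since $\log B'\ge b-J$, Lemma~\ref{lem:parity} and \eqref{eq:lip} give
\[
D(Y|\zeta)\ge(\tfrac12-o(1))\,b\,\avg\bigl[\dim(Y_j|\zeta_j)-4\iota_j\bigr].
\]
For large $b$ we have $2b\le B'-1$, so the terms $\iota_j$ may be dropped.
Thus $(\frac12-o(1))\,b\,\avg\dim(Y_j|\zeta_j)\le D+134k$.

Let $\xi_i$ consist of the order, the other members of the group $j$ containing
$Z_i$, and $\zeta_j$.  Then $\avg\dim(Z_i|\xi_i)\le\avg\dim(Y_j|\zeta_j)$ and
$\avg I(Z_i;\xi_i)\le\tau+133k$.  Since $k=O(D/\sqrt b)$, both conclusions hold
for large $b$.
\end{proof}

\section{The Counting Problem, Reparameterized}
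\label{sec:count}

We now stop counting the functions that have given coefficients.  Instead we
bound an arbitrary set of Boolean functions in terms of the subspace it spans.
The starting point is Odlyzko's observation that a subspace of dimension $r$
contains at most $2^r$ sign vectors~\cite{odlyzko}.

\subsection{Weighted Rank}

Let $w\ge0$ be a weight on the frequencies of a cube.  For a space $V$ of real
functions on the cube, define
\[
\omega_w(V)=\int_0^\infty\dim\bigl\{\hat v|_{\{w>u\}}:v\in V\bigr\}\,du .
\]
For $w\equiv1$ this is $\dim V$.  It is zero if the spectra in $V$ vanish on
the support of $w$.  It is nondecreasing in $w$ and in $V$.  It is also
submodular in $V$, because the dimension of the image under a linear map is.

For spaces of tuples of functions, called \emph{slices}, define
$\omega=\omega_w$ by restricting the spectrum of every slice.  Let
$W\subseteq E_1\oplus\dots\oplus E_B$, where each $E_i$ is the space of one
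group of slices.  Let $W^{(i)}$ be the projection on $E_i$ of the vectors of
$W$ whose earlier components vanish.  Triangularity gives
\begin{equation}
\sum_i\omega(W^{(i)})\le\omega(W),
\label{eq:chain}
\end{equation}
for any ordering of the groups.  If $X$ lies in a coset of $W$, then given its
earlier components, $X_i$ lies in a coset of $W^{(i)}$.

\subsection{The General Recursion}

From here on fix $0<\eta<\frac14$, and fix $B=2^b$ as in
Theorem~\ref{thm:inverse}.  The next lemma concerns a penalty of $\lambda$ bits
for each dimension by which a sum falls short of a target $d$.  It says that
merging $B$ groups of slices raises the penalty.

\begin{lemma}[Merging]
\label{lem:merge}
Let $F_i\subset E_i$ be finite sets of integer vectors, let $S_i$ be linear
maps from $E_i$ to a common space, and put $S(v)=\sum_iS_iv_i$.  Let $a,d$ be
real and $\lambda>0$.  Suppose every random $X_i\in F_i$ satisfies
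\begin{equation}
H(X_i)\le\omega(V)+a-\lambda\,(d-\dim S_iV)_+
\label{eq:hyp}
\end{equation}
with $V=\spn X_i$.  Then every random $X\in\prod_iF_i$, with $W=\spn X$,
satisfies
\[
H(X)\le\omega(W)+Ba-\lambda'\,(d-\dim SW)_+,
\]
where
\begin{equation}
\lambda'=\lambda+\frac{\lambda}{B+1+(2+\eta)\lambda/b}.
\label{eq:lambda}
\end{equation}
\end{lemma}

\begin{proof}
The bound \eqref{eq:hyp} applies to conditional laws, and it remains true for
any larger $V$.  The chain rule and \eqref{eq:chain} give
$H(X)\le\omega(W)+Ba$.  So assume $d'=d-\dim SW>0$, and define $y$ by
\[
H(X)=\omega(W)+Ba-\lambda d'-y .
\]
We must show that $y\ge(\lambda'-\lambda)d'$.

Put $K_i=E_i\cap W$, $V_{ij}=E_i\cap(W+E_j)$ and $O_i=\bigcap_{j\ne i}V_{ij}$.
Define $Z_i=X_i\bmod W$ and the \emph{label} $R_i=X_i\bmod O_i$, and write
$R=(R_i)_i$.  As $W$ is rational, the $Z_i$ lie in a lattice, and their sum is
constant.  Since $K_i\subseteq O_i$, $Z_i$ determines $R_i$.  Since
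$S_jK_j\subseteq SW$, \eqref{eq:hyp} gives
\begin{equation}
H(X_j|Z_j)\le\omega(K_j)+a-\lambda d'.
\label{eq:last}
\end{equation}

\emph{The labels are cheap.}  Let
$\phi_i(V)=H(X_i\mid X_i\bmod V)-\omega(V)$.  This function of $V$ is
supermodular, and is at most $a$ by \eqref{eq:hyp}.  Apply the chain rule with
$i$ and $j$ in the last two places, so that $W^{(i)}=V_{ij}$ and $W^{(j)}=K_j$.
Then \eqref{eq:chain}, \eqref{eq:hyp} and \eqref{eq:last} give
$\phi_i(V_{ij})\ge a-y$.  Using
$\phi_i(V\cap V')\ge\phi_i(V)+\phi_i(V')-a$ repeatedly,
\begin{equation}
H(X_i|R_i)\ge\omega(O_i)+a-(B-1)y.
\label{eq:label}
\end{equation}

\emph{The deficiency is at most $y$.}  Fix $j$.  The labels $R_i$ with $i\ne j$
determine $R_j$.  Indeed, if $v\in W$ has $v_i\in O_i$ for all $i\ne j$, then
$v_j=v-\sum_{i\ne j}v_i$ lies in $W+E_l$ for every $l\ne j$.

For $i\ne j$, resample $X_i$ independently from its law given $R_i$.  Since
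$O_i\subseteq W+E_j$, the resampled tuple still lies in a coset of the
projection of $W$ that omits $E_j$.  The chain rule, with $j$ last, bounds its
entropy as
\[
H(R)+\sum_{i\ne j}H(X_i|R_i)\le\omega(W)-\omega(K_j)+(B-1)a .
\]
Add \eqref{eq:last}.  The right side becomes $H(X)+y$, and
\[
H(X)\le H(R)+H(Z|R)+\sum_iH(X_i|Z_i).
\]
Because $H(X_i|R_i)=H(Z_i|R_i)+H(X_i|Z_i)$, it follows that
$\sum_{i\ne j}H(Z_i|R_i)-H(Z|R)\le y$.  Averaging over $j$,
\[
D(Z|R)+(B-1)\avg I(Z_i;R|R_i)\le y .
\]

\emph{Applying the inverse theorem.}  Apply Theorem~\ref{thm:inverse}
conditionally on $R$, and put $\zeta_i=(R,\xi_i)$.  Then
\[
\avg I(Z_i;\zeta_i|R_i)\le2y,\quad
\avg\dim(Z_i|\zeta_i)\le\frac{(2+\eta)y}{b}.
\]
Generate $\zeta_i$ afresh from $Z_i$, so that
$I(X_i;\zeta_i|R_i)=I(Z_i;\zeta_i|R_i)$.  Given $\zeta_i$, the vector $X_i$
lies in a coset of a space $V$ with $K_i\subseteq V\subseteq O_i$, where
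$\dim(V/K_i)$ is the conditional dimension of $Z_i$.  Also
$\dim S_iV\le\dim SW+\dim(V/K_i)$.  So \eqref{eq:hyp} gives
\[
H(X_i|\zeta_i)\le\omega(O_i)+a-\lambda d'+\lambda\dim(Z_i|\zeta_i).
\]
Subtract this from \eqref{eq:label} and average over $i$.  The result is
$\lambda d'\le\bigl(B+1+(2+\eta)\lambda/b\bigr)y$, as required.
\end{proof}

\subsection{The Exchange Rule}

Let $n$ be large in terms of $\eta$, and let $L=2^\ell$ be the largest power of
$B$ not exceeding $\sqrt n$.  Put
\[
\Delta=(\log n)^{-4},\qquad
\lambda=\frac{\ell}{2+3\eta},\qquad
\kappa=\frac{\lambda}{\Delta L}<1 .
\]
Consider the iteration \eqref{eq:lambda} started at $\Delta$.  It grows
geometrically until it passes $(B+1)b/\eta$, which takes $O(\log\log n)$ steps.
After that it gains at least $b/(2+2\eta)$ per step.  So after $\ell/b$ steps,
which merge $L$ slices in all, it exceeds $\lambda$.

Group the variables into \emph{blocks} of $\ell$.  For a weight $w$ on the
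frequencies of $t$ blocks, define
\[
G_t(w)=L^{-t}\max_X\,\bigl[H(X)-\omega_w(\spn X)\bigr],
\]
where $X$ ranges over all random Boolean functions of those blocks.  This is
the entropy per truth-table entry that the weight fails to cover.  It lies in
$[0,1]$ and is nonincreasing in $w$, and $G_0(w)=(1-w)_+$.

\begin{lemma}[Exchange]
\label{lem:exchange}
Let $w$ vanish outside a set $\mathcal A$ of frequencies of $t$ blocks, and let
its distinct values on $\mathcal A$ be at least $\lambda$ apart.  On $t+1$
blocks put
$w'(\alpha,\alpha')=w(\alpha)+\lambda\,[\alpha\in\mathcal A,\ \alpha'=0]$.
Then
\[
G_{t+1}(w')\le(1-\kappa)\,G_t(w)+\kappa\,G_t(w+\Delta1_{\mathcal A}).
\]
\end{lemma}

\begin{proof}
View a function $X$ of $t+1$ blocks as $L$ slices, one for each value of the
last block, and let $W=\spn X$.  The coefficients $(\alpha,\alpha')$ for all
$\alpha'$ are an invertible image of the coefficients at $\alpha$ of the
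slices.  The one with $\alpha'=0$ is their sum.

Let $w_1>w_2>\cdots$ be the values of $w$ on $\mathcal A$, with level sets
$\mathcal A_i\subseteq\mathcal A$.  Let $P_i$ read the coefficients of all
slices on $\mathcal A_1\cup\dots\cup\mathcal A_{i-1}$.  Let $\Sigma_i$ read
those of the sum of the slices on $\mathcal A_i$, and put
$s_i=\dim\Sigma_i(W\cap\ker P_i)$.  On the disjoint intervals
$[w_i,w_i+\lambda)$ the integrand of $\omega_{w'}(W)$ exceeds that of
$\omega_w(W)$ by at least $s_i$, and it is nowhere smaller.

Choose a linear map $Q_i$ with $Q_iP_i=\Sigma_i$ on a complement of
$W\cap\ker P_i$ in $W$.  Put $S=(\Sigma_i-Q_iP_i)_i$.  Then
$\dim SW\le\sum_is_i$, so
\begin{equation}
\omega_{w'}(W)\ge\omega_w(W)+\lambda\dim SW.
\label{eq:pay}
\end{equation}
On a single slice, $S$ is a unitriangular function of the coefficients in
$\mathcal A$.  Hence
$\omega_{w+\Delta1_{\mathcal A}}(V)=\omega_w(V)+\Delta\dim SV$ for a space $V$
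within one slice.  Each slice therefore satisfies \eqref{eq:hyp} with penalty
$\Delta$ and
\[
a=L^tG_t(w),\quad
d=\frac{L^t}{\Delta}\bigl[G_t(w)-G_t(w+\Delta1_{\mathcal A})\bigr].
\]
Applying Lemma~\ref{lem:merge} through $\ell/b$ levels gives
\[
H(X)\le\omega_w(W)+La-\lambda(d-\dim SW).
\]
By \eqref{eq:pay}, $H(X)-\omega_{w'}(W)\le La-\lambda d$.  Divide by $L^{t+1}$.
\end{proof}

In plain terms, a weight $\lambda$ placed on one frequency in $L$ does the work
of a small random weight, of mean $\lambda/L$, placed on all of them.

\subsection{The Live Frequencies}
\label{sec:live}

Put $T=\lceil\log n\rceil$, $M=TL$ and $g=\lambda+\Delta$, so that
$g=\Theta(\log n)$.  For a frequency $\alpha$ on $M$ blocks, let $z_t$ be the
number of its first $t$ blocks that are entirely zero.  Define its
\emph{reserve} as
\[
r_t(\alpha)=1+2\eta+g\,(z_t-t/L).
\]
Call $\alpha$ \emph{live at time $t$} if $r_s>0$ for all $s\le t$, and
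\emph{live} if it is live at time $M$.

\begin{theorem}[Live coefficients nearly determine]
\label{thm:live}
For $n$ large in terms of $\eta$, any set of Boolean functions of $\ell M$
variables that agree at all live frequencies has at most $2^{L^M/n^{10}}$
members.
\end{theorem}

\begin{proof}
Let $w_{t,x}(\alpha)=(r_t(\alpha)-x)_+$ if $\alpha$ is live at time $t$, and
$0$ otherwise.  Write $G_t[x]=G_t(w_{t,x})$ and $\delta=g/L$.  We claim that
for $x\ge0$,
\begin{equation}
G_{t+1}[x]\le(1-\kappa)\,G_t[x+\delta]+\kappa\,G_t[x+\delta-\Delta].
\label{eq:walk}
\end{equation}
Apply Lemma~\ref{lem:exchange} with $w=w_{t,x+\delta}$, taking for $\mathcal A$
the frequencies live at time $t$ with $r_t-x-\delta>-\Delta$.  Reserves differ
by multiples of $g$, so distinct values of $w$ on $\mathcal A$ are at least
$g-\Delta=\lambda$ apart.  If $\alpha$ is live at time $t$, then because
$x\ge0$,
\[
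w_{t+1,x}(\alpha,\alpha')=\bigl(r_t-x-\delta+g\,[\alpha'=0]\bigr)_+ .
\]
Hence $w_{t+1,x}\ge w'$.  Also
$w+\Delta1_{\mathcal A}\ge w_{t,x+\delta-\Delta}$.  This proves
\eqref{eq:walk}.

Read \eqref{eq:walk} as a walk of $M$ steps that starts at $x=\eta$.  Each step
adds $\delta$ and, with probability $\kappa$, subtracts $\Delta$.  We have
$G_0[x]=0$ for $x\le2\eta$, and $G_t\le1$ always.  So $G_M[\eta]$ is at most
the probability that the walk leaves $[0,2\eta]$.  Its total drift is
$T\Delta=o(1)$, its total variance is at most
$T\lambda\Delta=O(\log^{-2}n)$, and its centered steps are at most $\Delta$ in
size.  By Freedman's inequality~\cite{freedman} the probability is
$\exp(-\Omega(\log^2n))\le n^{-10}$.

If $X$ is uniform on the given set, then $\omega_w(\spn X)=0$ for
$w=w_{M,\eta}$.  Hence $H(X)\le L^MG_M[\eta]$.
\end{proof}

The live frequencies are rare, and their reserves average to about one bit per
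truth-table entry.

\begin{lemma}[Cost of the live set]
\label{lem:cost}
For a uniformly random frequency,
$\E[r_M1_{\mathrm{live}}]\le1+2\eta+o(1)$ and
$\Pr[\mathrm{live}]=o(1/\log n)$.
\end{lemma}

\begin{proof}
The reserve is a martingale that falls by at most $g/L=o(1)$ per step.
Stopping it when it ceases to be positive gives the first bound.

For the second, stop at the first time $\sigma$ at which $r_t\le0$,
$r_t\ge g\sqrt T$ or $t=M$.  Then $\E(r_\sigma)_+\le2$, so
$\Pr[r_\sigma\ge g\sqrt T]\le2/(g\sqrt T)$ and $\E r_\sigma^2=O(g\sqrt T)$.
Each step has variance at least $g^2/(2L)$, so $\E\sigma=O(L\sqrt T/g)$.
Markov's inequality gives $\Pr[\sigma=M]=O(1/(g\sqrt T))$.  A live frequency
falls under one of these two events.
\end{proof}

\section{Constructing the Certificate}
\label{sec:cert}

The $M$ blocks use only $\ell M=o(n)$ variables.  Call the remaining
$m=n-\ell M$ variables \emph{outer}.  Theorem~\ref{thm:live} asks for the live
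coefficients of all $2^m$ cofactors obtained by fixing the outer variables.
This section shows that a small part of the spectrum very nearly determines
them.

\subsection{The Lattice Bound}
\label{sec:lattice}

For $0\le d<\nu$, let $\mu(\nu,d)$ be the mean of $|\alpha|-\nu/2$ over the
$\alpha\in\{0,1\}^\nu$ with $|\alpha|>d$.  For one group of variables, the
method of the next lemma is that of~\cite{plasma,anthony}.  We need several
groups, and give the proof.

\begin{lemma}[Entropy in a coset]
\label{lem:lattice}
Divide at most $n$ variables into groups of sizes $\nu_i$, and let
$0\le d_i<\nu_i$.  Let $\Lambda$ be the lattice of integer functions whose
spectrum is supported on the set $U$ of frequencies having order greater than
$d_i$ in every group $i$.  Put $\mu=\sum_i\mu(\nu_i,d_i)$.  If $Y$ lies in a
real translate of $\Lambda$, then
\[
H(Y)\le1+O(n^2)\,4^{-\mu}\,\E\|Y\|^2 .
\]
\end{lemma}

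\begin{proof}
We first show that every nonzero sublattice has
$\log\det\ge\mu\cdot\mathrm{rank}$.  Among the sublattices minimizing
$(\log\det)/\mathrm{rank}$ there is a unique largest one~\cite{grayson}.  It is
primitive, and by uniqueness it is invariant under translations of the cube.
So it is the lattice $\Lambda_A$ of all integer functions with spectrum in some
set $A\subseteq U$.

Split on one variable, so that $A$ has halves $A_0,A_1$ and $v=(v_0,v_1)$.
Then $\hat v_0+\hat v_1$ is supported on $A_0$ and $\hat v_0-\hat v_1$ on
$A_1$.  The map $v\mapsto v_0$ has a kernel isometric to
$\Lambda_{A_0\cap A_1}$ and an image of full rank in $\Lambda_{A_0\cup A_1}$.
On the symmetric difference $A_0\triangle A_1$ we have
$\hat v_1=\pm\hat v_0$, so the quotient metric stretches those directions by
$\sqrt2$.  Therefore
\[
\det\Lambda_A\ge2^{|A_0\triangle A_1|/2}
\det\Lambda_{A_0\cap A_1}\det\Lambda_{A_0\cup A_1}.
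\]
Define $A^*$ recursively to have halves $(A_0\cap A_1)^*$ and
$(A_0\cup A_1)^*$, in that order.  This operation preserves size and inclusion,
produces an up-set, and fixes up-sets.  In particular $A^*\subseteq U$.  With
$\nu=\sum\nu_i$, induction gives
\[
\log\det\Lambda_A\ge\sum_{\alpha\in A^*}\bigl(|\alpha|-\nu/2\bigr).
\]
Fix the coordinates outside group $i$.  What remains of $A^*$ is an up-set
lying above level $d_i$, and the density of an up-set in the successive levels
is nondecreasing.  Its mean order is thus at least $\nu_i/2+\mu(\nu_i,d_i)$.
Summing over the groups gives $\log\det\Lambda_A\ge\mu|A|$.

Now (F5), applied to $2^{-\mu}\Lambda$, gives
$\sum_{v\in\Lambda}e^{-\gamma\|v\|^2}\le\frac32$ with
$\gamma=100\pi(n+2)^24^{-\mu}$.  By Poisson summation the sum over a translate
is no larger.  Gibbs' inequality then gives
$H(Y)\le\log\frac32+\gamma(\log e)\,\E\|Y\|^2$.
\end{proof}

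Let $p_d$ be the fraction of outer frequencies having order at most $d$.

\begin{lemma}[Price of a bit]
\label{lem:price}
Uniformly for $1\le K\le\log^4n$, there is $d$ with $\mu(m,d)\ge K$ and
$p_d\le(1+o(1))K/\theta_n$.
\end{lemma}

\begin{proof}
The numbers $|\alpha|-m/2$ sum to zero, so $\mu(m,d)\ge p_d\,(m/2-d)$.  Take
the least $d$ with $p_d\,(m/2-d)\ge K$.  If $m/2-d=(c+o(1))\theta_n$ with $c>0$
fixed, then $p_d=n^{-c^2/2+o(1)}$, and so $p_d\,(m/2-d)=n^{(1-c^2)/2+o(1)}$.
Together with Hoeffding's bound for larger deviations, this shows that our $d$
has $m/2-d=(1+o(1))\theta_n$.  There adjacent binomial coefficients have ratio
$1+o(1)$, so $p_d=(1+o(1))p_{d-1}$.  By minimality,
$p_{d-1}(m/2-d+1)<K$.
\end{proof}

\subsection{The Fixed Set}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The \emph{pattern} of a frequency is the set $P\subseteq\{1,\dots,M\}$ of its
zero blocks.  The reserve and liveness depend only on the pattern, and a
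superset of a live pattern is live.

For a live $P$ with $|P|\le\log^2n$, put
\[
K_P=(1+2\eta)\,r_M(P)+7\log n,
\]
and take $d_P$ from Lemma~\ref{lem:price}.  Include in $C$ the frequencies of
pattern $P$ whose outer order is at most $d_P$.  Also include all frequencies
with $|P|>\log^2n$.  Since $|P|$ is binomial with mean $T$, there are at most
$N/n$ of the latter.  By Lemma~\ref{lem:cost},
\[
|C|\le\bigl((1+2\eta)^2+o(1)\bigr)\,N/\theta_n .
\]
This is the required size when $\eta$ is small in terms of $\varepsilon$.

Let $X$ be uniform on a nonempty version space of $C$, and let $X_P$ be $X$
summed over the blocks in $P$.  Its spectrum is that of $X$ at the frequencies
whose pattern contains $P$.  Let $Y_P$ be the component of $X_P$ belonging to
the pattern $P$ itself.  Then $X_P-Y_P$ is determined by the arrays $X_{P'}$
with $P'\supsetneq P$, and Parseval's identity gives
\begin{equation}
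\sum_PL^{-|P|}\|Y_P\|^2=\|X\|^2=N.
\label{eq:energy}
\end{equation}

Reveal the arrays $X_P$ for live $P$ in order of decreasing $|P|$.  If
$|P|>\log^2n$ the array is already known.  Otherwise put $z=|P|$.  Given the
earlier arrays, two possible values of $Y_P$ differ by an integer function
whose spectrum vanishes whenever a remaining block is zero or the outer order
is at most $d_P$.  Since $\mu(\ell,0)=\ell/(2(L-1))$, Lemma~\ref{lem:lattice}
applies with
\[
\mu\ge\frac{(M-z)\ell}{2(L-1)}+K_P .
\]
Because $r_M>0$, $r_M\ge g(z-M/L)$ and $g\ge\ell/(2+3\eta)$, for large $n$
\[
\frac{z\ell}{2}-\frac{(M-z)\ell}{2(L-1)}
=\frac{\ell L\,(z-M/L)}{2(L-1)}\le(1+2\eta)\,r_M .
\]
Hence $4^{-\mu}\le L^{-z}n^{-14}$.  By \eqref{eq:energy}, the live arrays have
joint entropy at most $2^M+O(N/n^{12})$.

These arrays determine the live coefficients of each of the $2^m$ cofactors of
$X$.  By Theorem~\ref{thm:live}, the entropy that remains is at most
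$2^mL^M/n^{10}=N/n^{10}$.  As $M=o(n)$, we conclude that $H(X)\le N/n^8$.
\end{proof}

\subsection{The Last Competitors}

A competitor is easy to remove when its spectrum differs from that of $f$ in
many places.  Matching the large coefficients of $f$ forces this for distant
competitors.  Nearby ones are counted by sampling their spectra, as
in~\cite{haviv}.

\begin{lemma}[Completion]
\label{lem:complete}
Let $f$ be any Boolean function and $\mathcal V$ any set of at most $2^{N/n^8}$
Boolean functions.  Let $C_f=\{\alpha:\hat f(\alpha)^2>nN\}$, and let $C'$
contain each frequency independently with probability $1/n$.  With probability
$1-o(1)$, uniformly in $f$ and $\mathcal V$, we have $|C_f\cup C'|\le3N/n$ and
no member of $\mathcal V$ other than $f$ agrees with $f$ on $C_f\cup C'$.
\end{lemma}

\begin{proof}
Parseval's identity gives $|C_f|\le N/n$, and $|C'|\le2N/n$ with probability
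$1-o(1)$.  For a competitor $f'\ne f$ put $v=(f-f')/2$ and $u=\|v\|^2$, and let
$s$ be the size of the support of $\hat v$.  The set $C'$ misses that support
with probability at most $e^{-s/n}$.

Suppose that $u>N/n^4$ and that $\hat v$ vanishes on $C_f$.  Since
$\langle v,f\rangle=u$, the Cauchy--Schwarz inequality gives
\[
Nu=\sum_\alpha\hat v(\alpha)\hat f(\alpha)\le\sqrt{Nu}\,\sqrt{snN}.
\]
So $s\ge u/n$.  The expected number of such survivors in $\mathcal V$ is at
most $2^{N/n^8}e^{-N/n^6}=o(1)$.

For $u\le N/n^4$, count all $v\in\{0,\pm1\}^N$ with given $u$ and $s$.  Put
$a=\sqrt{su/N}$.  Then $1\le N^{-1}\sum_\alpha|\hat v(\alpha)|\le a$, so
$s\ge n^4$, and $v/a$ is a convex combination of $0$ and the functions
$\pm\chi_\alpha$.  By Hoeffding's inequality, some average of
$\lceil8a^2\ln(4N)\rceil$ of these, multiplied by $a$, is everywhere closer
than $\frac12$ to $v$.  That average determines $v$.  The count is therefore
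$\exp(O(n^2a^2))\le\exp(O(s/n^2))$.  Summing over $u$ and $s$, the expected
number of survivors is at most $N^2e^{-n^3/2}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $C$ from Theorem~\ref{thm:fixed} with $\varepsilon/2$, and let
$\mathcal V$ be the set of Boolean functions agreeing with $f$ on $C$.  By
Lemma~\ref{lem:complete}, some set $C\cup C_f\cup C'$ is a certificate of size
at most $|C|+3N/n$.  Finally, $N/n=o(N/\theta_n)$.
\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Status of the Equivalence-Checking Question}

Theorem~\ref{thm:main} settles, to first order, how many Walsh observations
prove equivalence in the worst case and in the typical case.  The certificate
is simple to describe.  It consists of a fixed set of frequencies, the large
coefficients of the reference, and a sparse random sample.  When the sample is
good, which it is with high probability, the certificate is sound against every
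implementation at once.

\subsection{Limitations}

The theorem counts observations, and the count is still exponential in $n$.
The coefficients must be known exactly.  The constant $B$ is very large, so the
proof says nothing about circuits of practical size.  A certificate is a
uniqueness statement, and we give no efficient way to rebuild $f$ from one.

It is also essential that the functions are two-valued.  Among functions with
values in $\{-1,0,1\}$, the zero function needs all $N$ coefficients, because
it differs from each $\chi_\alpha$ in a single place.

\subsection{Scope and What Remains}

The set $C$ is designed for the proof.  We have not shown that the same number
of lowest-order coefficients, or of uniformly random ones, could take its
place.  For the low-order-first rule, Anthony's bounds~\cite{anthony} leave a
factor of order $\ln n$, and this paper does not close it.

\section{Conclusion}

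Matching spectral coefficients can prove equivalence well before the spectrum
is exhausted.  For the Walsh transform, $(2+o(1))\,2^n/\sqrt{n\ln n}$ suitably
chosen coefficients reduce the version space of any Boolean function to that
function alone.  Congruences among the coefficients prevent any asymptotic
improvement for almost all functions.  The hardest reference function is
therefore asymptotically no harder to certify than a random one.

\begin{thebibliography}{99}

\bibitem{mitchell}
T.~M. Mitchell, ``Generalization as search,'' \emph{Artificial Intelligence},
vol.~18, pp. 203--226, 1982.

\bibitem{thornton2026}
M.~A. Thornton, ``A version space approach for digital circuit analysis,''
arXiv:2609.00609, 2026.

\bibitem{thornton2002}
M.~A. Thornton, R.~Drechsler, and W.~G\"unther, ``Logic circuit equivalence
checking using Haar spectral coefficients and partial BDDs,'' \emph{VLSI
Design}, vol.~14, 2002.

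\bibitem{goldman}
S.~A. Goldman and M.~J. Kearns, ``On the complexity of teaching,'' \emph{J.
Comput. Syst. Sci.}, vol.~50, pp. 20--31, 1995.

\bibitem{chow}
C.~K. Chow, ``On the characterization of threshold functions,'' in \emph{Proc.
Symp. Switching Circuit Theory and Logical Design}, 1961, pp. 34--38.

\bibitem{bruck}
J.~Bruck, ``Harmonic analysis of polynomial threshold functions,'' \emph{SIAM
J. Discrete Math.}, vol.~3, pp. 168--177, 1990.

\bibitem{vershynin}
R.~Vershynin, ``Are most Boolean functions determined by low frequencies?''
arXiv:2401.13143, 2024.

\bibitem{chen}
Y.~Chen, ``Low-degree Fourier threshold for random Boolean functions,''
arXiv:2604.13493, 2026.

\bibitem{anthony}
M.~Anthony, ``How many Fourier levels determine a random Boolean function?''
arXiv:2612.47375.

\bibitem{plasma}
Plasma AI, ``The Boolean moment route,'' research note on Erd\H{o}s Problem
774, as cited in~\cite{anthony}.

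\bibitem{regev}
O.~Regev and N.~Stephens-Davidowitz, ``A reverse Minkowski theorem,''
\emph{Ann. of Math.}, vol.~199, pp. 1--49, 2024.

\bibitem{hat}
S.~Haghighatshoar, E.~Abbe, and E.~Telatar, ``Adaptive sensing using
deterministic partial Hadamard matrices,'' arXiv:1202.6555, 2012.

\bibitem{gmt}
B.~Green, F.~Manners, and T.~Tao, ``Sumsets and entropy revisited,''
arXiv:2306.13403, 2023.

\bibitem{ggmt}
W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a conjecture of Marton,''
\emph{Ann. of Math.}, vol.~201, pp. 515--549, 2025.

\bibitem{tao}
T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,''
\emph{Combin. Probab. Comput.}, vol.~19, pp. 603--639, 2010.

\bibitem{wang}
H.~Wang, ``Sharp high-entropy bounds for sums of independent discrete random
variables,'' arXiv:2609.21459, 2026.

\bibitem{odlyzko}
A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,''
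\emph{J. Combin. Theory Ser. A}, vol.~47, pp. 124--133, 1988.

\bibitem{freedman}
D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.},
vol.~3, pp. 100--118, 1975.

\bibitem{grayson}
D.~R. Grayson, ``Reduction theory using semistability,'' \emph{Comment. Math.
Helv.}, vol.~59, pp. 600--634, 1984.

\bibitem{haviv}
I.~Haviv and O.~Regev, ``The list-decoding size of Fourier-sparse Boolean
functions,'' \emph{ACM Trans. Comput. Theory}, vol.~8, 2016.

\end{thebibliography}

\end{document}
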